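# Spectral large deviations of Erdős–Rényi graphs: exactness of replica symmetry and incompressibility of extended states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large deviations of the empirical spectral distribution function of Erdős–Rényi adjacency matrices of size $N$ and fixed mean degree $c$. For every $c>0$ and every source that is a finite signed measure, we prove the replica-symmetric formula of Guzmán-González and Pérez Castillo for the cumulant-generating functional, with a minimum over saddle points taken before the regularizer is removed. The rate functional is recovered from the set of all saddle points. It is nonconvex for every $c$, so it is not the Legendre–Fenchel transform of the generating functional. We then prove that extended states are incompressible. Near almost every energy in the absolutely continuous spectrum of the limiting tree, a fixed interval is free of eigenvalues with probability at most $e^{-\kappa N+o(N)}$, where $\kappa>0$ does not depend on the length of the interval. In contrast, around almost every energy, the rate for raising the eigenvalue density above a given level vanishes with that length. So does the rate for a hole when $c\le1$.

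---

*Introduction.—* The probability that a large random matrix has an atypical spectrum measures how strongly its eigenvalues resist being moved. For the classical invariant ensembles, the Coulomb gas gives an explicit convex rate functional [1,2]. Emptying a short bulk interval of length $\ell$ then has a logarithmic cost of order $\ell^2N^2$. For independent levels the cost is of order $\ell N$. In both cases the rate vanishes with $\ell$.

No Coulomb gas is available for adjacency matrices of sparse random graphs. Their typical spectrum is that of a random tree [3]. It has a dense set of atoms and, at large mean degree, an absolutely continuous part carried by extended states [4]. Metz and Pérez Castillo [5] used replicas to predict the large deviations of the number of eigenvalues in an interval. They found asymmetric rate functions and related the asymmetry to the presence of localized and extended states. Guzmán-González and Pérez Castillo [6] extended the calculation to the whole spectral distribution function. Their formula rests on an analytic continuation in the replica numbers and a replica-symmetric ansatz, and their passage to a rate functional assumes convexity.

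On the rigorous side, Bordenave and Caputo [7] proved a large-deviation principle for the local neighborhoods of the graph. By contraction it gives one for the spectral measure in the weak topology; see Bordenave, Guionnet and Male [8], who also treat weighted matrices. The rate is an infimum of an entropy over all unimodular random trees with a given spectrum. This description does not say whether the replica formula is correct, whether the rate is convex, or whether it distinguishes extended from localized states.

In this work we answer these three questions for Erdős–Rényi graphs. The replica formula is exact once it is minimized over saddle points. The rate functional is not convex for any $c$. Near almost every energy carrying extended states, the rate for a hole stays bounded away from zero as the hole shrinks. We first define the model, then state these results in turn, and finally compare the hole with fluctuations whose rate does vanish. Complete proofs are in the Supplemental Material.

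*Model definitions.—* Let $C$ be the adjacency matrix of the graph on $N$ vertices in which each pair is joined independently with probability $c/N$. With $\Theta(0)=1/2$, set
$$
i_C(x)=\frac1N\sum_{\alpha=1}^N\Theta(x-\lambda_\alpha(C)).
$$
All distribution functions take the midpoint value at jumps. A *source* is a finite signed measure $\mu$ on $\mathbb R$, and
$$
F[\mu]=-\lim_{N\to\infty}\frac1N\ln\mathbb E\,e^{-N\int i_C\,d\mu}.\tag{1}
$$
Sources with a density are those of Ref. [6]. Point masses give the eigenvalue counts of Ref. [5].

Let $\mathbb H$ be the open upper half-plane and fix a regularizer $\eta>0$. For continuous functions $g,g':\mathbb R\to\mathbb H$ define, with principal arguments,
$$
U(g)=\frac1\pi\int\arg g\,d\mu,\qquad V(g,g')=-\frac1\pi\int\arg(1-gg')\,d\mu .
$$
For a probability law $w$ on such functions, let $\widehat w$ be the law of
$$
x\mapsto-\Big(x+i\eta+\sum_{r=1}^kg_r(x)\Big)^{-1},
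$$
where $k$ is Poisson with mean $c$ and the $g_r$ are independent with law $w$. We call $w$ a *saddle* for $(\mu,\eta)$ if
$$
w(dg)=a^{-1}e^{-U(g)}\,\widehat w(dg),\qquad a=\langle e^{-U}\rangle_{\widehat w}.\tag{2}
$$
Its action and its response are
$$
B[w]=\frac c2\big(\langle e^{-V}\rangle_{w,w}-1\big)-\ln a,\tag{3}
$$
$$
\zeta_w(x)=\frac1\pi\langle\arg g(x)\rangle_w+\frac c{2\pi}\big\langle e^{-V}\arg(1-g(x)g'(x))\big\rangle_{w,w}.\tag{4}
$$
With $\Delta=\bar g$, Eqs. (2)–(4) are the saddle equation of Ref. [6] and its expressions for $F$ and $\delta F/\delta\mu$.

*Identifying the cumulant-generating functional.—* Our first result proves the replica prediction and supplies the rule for choosing among saddles.

**Theorem 1.** *Let $c>0$. The function $i_C$ satisfies a large-deviation principle at speed $N$ in the uniform norm, with a good rate functional $\Psi$. For every source $\mu$ the limit (1) exists, and*
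$$
F[\mu]=\lim_{\eta\to0^+}\ \min\{B[w]:\ w\text{ a saddle for }(\mu,\eta)\}.\tag{5}
$$

The source need not be small. The proof is a rigorous form of the large-deviation cavity method [9]. Each saddle is realized as a unimodular random tree whose entropy can be computed exactly, and the local limits of the tilted ensemble are shown to be such trees.

*Recovering the rate functional.—* To a saddle for $(\mu,\eta)$ attach the number $R[w]=B[w]-\int\zeta_w\,d\mu$. Write $\|f\|^2=\int f(x)^2e^{-x^2}dx$.

**Theorem 2.** *Let $c>0$.*

*(a) For every distribution function $\zeta$,*
$$
\Psi[\zeta]=\lim_{\epsilon\to0^+}\inf\{R[w]:\ \|\zeta_w-\zeta\|<\epsilon\},\tag{6}
$$
*where $w$ ranges over all saddles for all sources and all $\eta<\epsilon$. For a source $\phi$, the rate function of $\int i_C\,d\phi$ at $u$ is given by the same formula, with sources restricted to real multiples of $\phi$ and the constraint replaced by $|\int\zeta_w\,d\phi-u|<\epsilon$.*

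*(b) Let $\zeta^{(k)}$ be the spectral distribution function of the infinite $k$-regular tree. For $0<t<1$,*
$$
\Psi[(1-t)\zeta^{(2)}+t\zeta^{(3)}]=(1-t)\Psi[\zeta^{(2)}]+t\Psi[\zeta^{(3)}]+\frac t2\ln\frac1t,\tag{7}
$$
*and all terms are finite. Thus $\Psi$ is not convex. Moreover, there are pairs $(\mu,\eta)$, with $\eta$ arbitrarily small, that have saddles of different actions.*

The transform $\sup_\mu(F[\mu]-\int\zeta\,d\mu)$ is convex and bounded above by $\Psi$. It therefore misses at least the last term of Eq. (7). The stationary-value prescription of Ref. [6] remains correct in the sense of Eq. (6), which retains the nonminimizing saddles.

*Bounding the cost of a spectral hole.—* Let $G_o(z)$ be the resolvent entry at the root of the Poisson$(c)$ Galton–Watson tree. Call $x$ *regular* if it is transcendental and the limit $G_o(x+i0)$ exists and is finite almost surely. By Fubini's theorem, almost every $x$ is regular. The density of extended states
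$$
n_{\rm ext}(x)=\pi^{-1}\,\mathbb E\,\mathrm{Im}\,G_o(x+i0)
$$
is the mean density of the absolutely continuous part of the spectral measure at the root. Arras and Bordenave [4] proved that $\int n_{\rm ext}\to1$ as $c\to\infty$. Let $\mathcal N_C(I)$ be the number of eigenvalues in $I$.

**Theorem 3.** *Let $c>1$, let $x$ be regular, and let $0<t<n_{\rm ext}(x)$. There are $\kappa>0$ and an open interval $J\ni x$ such that every nonempty open interval $I\subset J$ satisfies*
$$
\limsup_{N\to\infty}\frac1N\ln\mathbb P\big(\mathcal N_C(I)\le t|I|N\big)\le-\kappa .\tag{8}
$$

The interval is fixed as $N\to\infty$, but $\kappa$ does not depend on it. If $0\notin I$, the empty graph has no eigenvalue in $I$. The rate for a hole in such an $I\subset J$ therefore lies between $\kappa$ and $c/2$, however short $I$ is.

Earlier proofs of the stability of extended states on trees use independence or weak correlation between branches [4,10,11]. A graph conditioned to have a hole may have arbitrary correlations, tuned to one energy. We handle these by proving that the cavity equations at a single real energy have only one nonreal unimodular solution. We encode messages as quadratic forms, add the forms of two solutions, and count dimensions by mass transport. The transported quantity is bounded, so no moment estimate is needed. The convexity involved is related to the hyperbolic contraction of Refs. [4,11], and the comparison of stars with edges is inspired by Backhausz and Szegedy [12]. Our treatment of resonances is in the spirit of Salez's analysis of spectral atoms [13].

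*Comparison with inexpensive fluctuations.—* The rigidity in Theorem 3 is one-sided, and it disappears when the limiting tree is finite.

**Proposition 4.** *Let $x$ be transcendental and $I=(x-\ell,x+\ell)$. Then*
$$
\lim_{\ell\to0^+}\liminf_{N\to\infty}\frac1N\ln\mathbb P(\mathcal E)=0
$$
*in each of the following cases:*

*(a) $\mathcal E=\{\mathcal N_C(I)\ge t|I|N\}$, for any $c>0$ and $t>0$;*

*(b) $\mathcal E=\{\mathcal N_C(I)=0\}$, for $0<c\le1$.*

Together with Theorem 3, this shows that the rate function of Ref. [5] becomes extremely asymmetric on short intervals in the extended phase. The rate for an excess tends to zero, while the rate for a deficit below $n_{\rm ext}$ does not.

*Concluding remarks.—* Replica symmetry is exact for the spectral generating functional of Erdős–Rényi graphs. The rate functional is nevertheless nonconvex, and it detects extended states. Several questions remain open. We do not prove that the saddle is unique for small sources, or that population dynamics finds the minimizing one. The constant $\kappa$ is not explicit, and we do not show that $n_{\rm ext}$ equals the full density of states in the extended phase. Finally, extending Proposition 4(b) to localized energies at $c>1$ would characterize the mobility edge by the cost of a hole.

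---

# Supplemental Material

The sections below contain:

1. The results we quote, and the large-deviation principle in the uniform norm (Secs. S1, S2).
2. The proofs of Eq. (5) and of Theorem 2 (Secs. S3, S4).
3. The analysis of the cavity equations at a real energy, and the proof of Theorem 3 (Secs. S5–S7).
4. The proof of Proposition 4 (Sec. S8).

## S1. Collecting the tools

**Unimodularity** [14]. Rooted graphs are connected and locally finite, and carry the local topology. A law $\rho$ on rooted, possibly marked, graphs is *unimodular* if it obeys the mass-transport principle
$$
\mathbb E\sum_vf(o,v)=\mathbb E\sum_vf(v,o)
$$
for all $f\ge0$ depending on the graph and two vertices. It suffices to check this for $f$ supported on neighbors. Unimodularity is preserved by weak limits, by adding marks that are functions of the graph, and by conditioning on an event invariant under rerooting. A property holding almost surely at the root holds almost surely at all vertices. An almost surely infinite unimodular graph has mean degree at least $2$.

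We write $L_C$ for the law of the graph $C$ seen from a uniform vertex, which is unimodular, and $\rho_0$ for the Poisson$(c)$ Galton–Watson law.

**Resolvents** [3,15]. The adjacency operator of a unimodular graph is almost surely essentially self-adjoint. On rooted graphs with this property, $G_o(z)=\langle\delta_o,(C-z)^{-1}\delta_o\rangle$ is continuous for each $z\in\mathbb H$. Let $\zeta_\rho$ be the distribution function with Stieltjes transform $\mathbb E_\rho G_o$. Then $\rho\mapsto\zeta_\rho$ is weakly continuous on unimodular laws, and $\zeta_{L_C}=i_C$.

On a tree, the *message* $g_{u\to v}$ is the value of $G_u$ after the edge $uv$ is deleted. With $A_v=-1/G_v$, the cavity equations are
$$
A_v=z+\sum_{j\sim v}g_{j\to v}=g_{u\to v}-\frac1{g_{v\to u}}\qquad(u\sim v).\tag{S1}
$$
In particular,
$$
G_v=\frac{g_{v\to u}}{1-g_{u\to v}g_{v\to u}}.\tag{S2}
$$

**Neighborhood large deviations** [7, Theorems 1.2, 1.3, 1.8]. The law $L_C$ satisfies a large-deviation principle at speed $N$ with a good rate $\mathcal I$. The rate is finite only on unimodular tree laws with finite mean degree $d$.

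For such a law, let $\vec\rho$ be the expected counting measure, over the edges at the root, of the pair of rooted trees left by deleting the edge. It is symmetric and has mass $d$. A subscript $h$ denotes truncation at depth $h$. If $\mathbb E[\deg o\ln\deg o]<\infty$ and every $\rho_h$ has finite Shannon entropy, then $\mathcal I(\rho)=\lim_h\mathcal I_h$, where
$$
\mathcal I_h=\frac c2+\frac d2\ln\frac ec+\sum\rho_h\ln\rho_h-\frac12\sum\vec\rho_{h-1}\ln\vec\rho_{h-1}+\mathbb E\sum_s\ln n_s! .\tag{S3}
$$
Here $n_s$ counts the children of the root whose subtree, truncated at depth $h-1$, is $s$.

**Concentration** [16]. Suppose a function of the graph changes by at most a constant when one edge is added. Then it deviates from its mean by $\epsilon N$ with exponentially small probability. This applies to the number of vertices whose $h$-ball has a given shape and contains only vertices of degree at most $D$. Letting $D\to\infty$ shows that $\rho_0$ is the only zero of $\mathcal I$. Since the rate is good, $\mathcal I(\rho_n)\to0$ implies $\rho_n\to\rho_0$.

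## S2. Passing to the uniform norm

We use an integrality argument of the type developed in Refs. [17].

**Lemma S1.** *For each $K$, the functions $i_C$ of all graphs with $\mathrm{tr}\,C^2\le KN$, with $N$ arbitrary, form a relatively compact set in the uniform norm.*

*Proof.* Fix $\delta>0$. Galois conjugate eigenvalues have equal multiplicities. So an eigenvalue of multiplicity at least $\delta N$ is an algebraic integer of degree at most $1/\delta$ whose conjugates have modulus at most $\sqrt{K/\delta}$. Such numbers form a finite set $X$.

The product of $\lambda_\alpha-\lambda_\beta$ over all ordered pairs with $\lambda_\alpha\ne\lambda_\beta$ is a nonzero Galois-invariant algebraic integer. Its modulus is therefore at least $1$. Also $\sum_{\alpha,\beta}\ln^+|\lambda_\alpha-\lambda_\beta|\le2\sqrt KN^2$. Hence at most $2\sqrt KN^2/\ln(1/\epsilon)$ pairs have $0<|\lambda_\alpha-\lambda_\beta|\le\epsilon<1$. An interval of length $\epsilon$ avoiding $X$ thus contains a fraction $m$ of the eigenvalues, where
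$$
m^2\le\delta+2\sqrt K/\ln(1/\epsilon).
$$
Together with the second-moment bound, this gives a finite set of points, independent of $C$, whose complementary intervals all have mass at most $2\sqrt\delta$. Total boundedness follows. ∎

By contraction, $i_C$ satisfies a large-deviation principle in the weak topology with rate
$$
\Psi[\zeta]=\inf\{\mathcal I(\rho):\zeta_\rho=\zeta\}.\tag{S4}
$$
The number of edges is binomial, so Lemma S1 gives exponential tightness in the uniform norm. The principle therefore holds in that norm, with good rate $\Psi$ [18, Corollary 4.2.6].

Define the Cauchy smoothing
$$
\zeta^\eta(x)=\frac1\pi\int\arg\frac1{\lambda-x-i\eta}\,d\zeta(\lambda).
$$
It is a contraction in the uniform norm, and $\zeta^\eta(x)\to\zeta(x)$ at every $x$ by the midpoint convention. Hence, for every source $\mu$,
$$
\int|\zeta^\eta-\zeta|\,d|\mu|\to0\quad(\eta\to0),\ \text{uniformly on compact sets of }\zeta.\tag{S5}
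$$
Varadhan's lemma gives $F[\mu]=\min_\rho\big(\mathcal I(\rho)+\int\zeta_\rho\,d\mu\big)$. Let $F_\eta[\mu]$ be the same minimum with $\zeta^\eta_\rho$ in place of $\zeta_\rho$. All minimizers satisfy $\mathcal I\le2|\mu|(\mathbb R)$, so Eq. (S5) yields
$$
F[\mu]=\lim_{\eta\to0}F_\eta[\mu].\tag{S6}
$$

## S3. Realizing the saddles as random trees

Fix $(\mu,\eta)$. We evaluate $U$ and $V$ on rooted trees through the function $x\mapsto G_o(x+i\eta)$. Let $\Pi\rho$ be the law obtained by joining a new root to the roots of a Poisson$(c)$ number of independent samples of $\rho$. Consider the equation
$$
\rho=a^{-1}e^{-U}\,\Pi\rho,\tag{S7}
$$
where $a$ normalizes.

**Lemma S2.** *The saddles are exactly the laws of $G_o(\cdot+i\eta)$ under unimodular tree laws $\rho$ that solve Eq. (S7). For such a pair $(w,\rho)$,*
$$
\zeta_w=\zeta_\rho^\eta,\qquad R[w]=\mathcal I(\rho).
$$

*Proof.* By Eq. (S1), a solution of Eq. (S7) gives a saddle.

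*Constructing the tree.* Let $w$ be a saddle. Reweight the law of $(k,g_1,\dots,g_k)$ in the definition of $\widehat w$ by $a^{-1}e^{-U(g)}$, where $g$ is the output. Then $g$ has law $w$. Give the root a mark with law $w$. Recursively, give each vertex with mark $g$ marked children drawn from the conditional law of $(k,g_1,\dots,g_k)$ given $g$. This is well defined because the intensity of the children's marks is absolutely continuous with respect to $w$. The resulting marked law $\rho$ solves Eq. (S7), with $U$ evaluated on the root mark.

Attaching a subtree with mark $g'$ to a root with mark $g$ changes the root mark to $g/(1-gg')$. This increases $U$ by $V(g,g')$. The Mecke formula for Poisson processes therefore gives
$$
\vec\rho=c\,e^{-V}\rho\otimes\rho .\tag{S8}
$$
This measure is symmetric, so the underlying tree is unimodular.

To identify the marks, fix $z=x+i\eta$. Let $\psi_v$ be $(-1)^{{\rm dist}(o,v)}$ times the product of the marks $g_u(x)$ along the path from $o$ to $v$. The recursion gives $(C-z)\psi=\delta_o$. Iterating
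$$
\mathrm{Im}\,g_v=|g_v|^2\Big(\eta+\sum_{j\text{ child of }v}\mathrm{Im}\,g_j\Big)
$$
gives $\eta\sum_v|\psi_v|^2\le\mathrm{Im}\,g_o$. By essential self-adjointness, $\psi=(C-z)^{-1}\delta_o$. The root mark is thus $G_o(\cdot+i\eta)$.

*Computing the response.* Let $\rho$ be any unimodular tree law solving Eq. (S7). Equation (S8) holds by the same computation. We use the Bethe identity, whose analogue for periodic trees appears in Ref. [19]:
$$
\pi\zeta^\eta_\rho(x)=\mathbb E\arg G_o+\frac12\,\mathbb E\sum_{j\sim o}\arg(1-g_{j\to o}g_{o\to j}).\tag{S9}
$$
To prove it, note that $\partial_z\ln G_o=G_o(1+\sum_j\partial_zg_{j\to o})$. By the symmetry of $\vec\rho$ and Eq. (S2),
$$
\frac12\,\mathbb E\sum_j\partial_z\ln(1-g_{j\to o}g_{o\to j})=-\mathbb E\,G_o\sum_j\partial_zg_{j\to o}.
$$
All terms are integrable, since $d<\infty$, $|G_o|\le1/\eta$ and $|\partial_zg|\le1/\eta^2$. The two expected derivatives add up to $\mathbb EG_o$. Hence both sides of Eq. (S9) have the same derivative in $\eta$. Both tend to $\pi/2$ as $\eta\to\infty$, which proves the identity. Inserting Eq. (S8) gives $\zeta_\rho^\eta=\zeta_w$.

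*Computing the entropy.* Put $\sigma=\rho_{h-1}$. The law $\Pi\sigma$ gives a tree the probability $e^{-c}\prod_s(c\sigma(s))^{n_s}/n_s!$. Since $U$ and $V$ are bounded, the degree has all moments and the marginals of $\vec\rho_{h-1}$ are bounded by a multiple of $\sigma$. So $-\sum\rho_h\ln\Pi\sigma$ is finite whenever $\sigma$ has finite entropy. This sum bounds the entropy of $\rho_h$, which is therefore finite by induction.

Let $D(\alpha|\beta)=\int\ln(d\alpha/d\beta)\,d\alpha-\int d\alpha+\int d\beta$. Expanding the logarithms, the terms containing $\ln\sigma$ cancel, and Eq. (S3) becomes
$$
\mathcal I_h=D(\rho_h\,|\,\Pi\sigma)-\tfrac12D(\vec\rho_{h-1}\,|\,c\,\sigma\otimes\sigma).
$$
The two densities are conditional expectations of $a^{-1}e^{-U}$ and $e^{-V}$. Bounded martingale convergence gives
$$
\mathcal I(\rho)=-\ln a-\int U\,d\rho+\frac12\int V\,d\vec\rho+\frac{d-c}2 .
$$
Here $d=c\langle e^{-V}\rangle_{w,w}$. By Eq. (S9), the right side is $B[w]-\int\zeta_w\,d\mu$. ∎

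Next we show that minimizers give saddles. Let $\Phi(\xi)$ be one of
$$
\int\xi\,d\mu,\qquad K\|\xi-\xi_*\|^2,\qquad K\Big(\int(\xi-\xi_*)\,d\phi\Big)^2,
$$
with $\xi_*$ bounded. In each case $\Phi(\xi+f)-\Phi(\xi)=\int f\,d\mu_\xi+O(\sup|f|^2)$, where the source $\mu_\xi$ depends continuously on $\xi$.

**Lemma S3.** *Some minimizer $\rho$ of $\mathcal I(\rho)+\Phi(\zeta_\rho^\eta)$ solves Eq. (S7) with the source $\mu_\xi$, where $\xi=\zeta_\rho^\eta$.*

*Proof.* Reweight the law of the graph by $e^{-N\Phi(i_C^\eta)}$. The map $\rho\mapsto\Phi(\zeta^\eta_\rho)$ is bounded and continuous. By Varadhan's lemma, $L_C$ now concentrates near the compact set of minimizers. Along a subsequence, it converges in law to a random minimizer $\rho$.

Let $C^0$ be obtained by erasing the edges at vertex $N$. By exchangeability, the graph rooted at $N$ has law $L_C$ given $L_C$. In particular its balls have tight sizes, so the distance between $L_{C^0}$ and $L_C$ tends to zero in probability. Cramer's rule gives, with $z=x+i\eta$,
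$$
\pi N\big(i_C^\eta(x)-i_{C^0}^\eta(x)\big)=\arg G_N(z)-\arg(-1/z).
$$
Thus, given $C^0$, the neighbors of $N$ form a binomial random set reweighted by the bounded factor $e^{-U(G_N)+O(1/N)}$. The source in $U$ is $\mu_\xi$ with $\xi=i^\eta_{C^0}$.

Take any deterministic sequence with $L_{C^0}\to\rho$. Before reweighting, the neighbors are a Poisson number of uniform vertices in the limit, and their balls are disjoint with probability tending to one. So the graph rooted at $N$ converges in law to $\Pi\rho$. The limit is essentially self-adjoint, being a finite-rank perturbation of a finite direct sum of such operators. By continuity of $G_o$, the reweighted law converges to the right side of Eq. (S7), which we denote by $\mathcal S\rho$.

For bounded continuous $f$ and $\varphi$, compute $\mathbb E[f(C,N)\varphi(L_C)]$ by conditioning on $L_C$, and again by conditioning on $C^0$. In the limit,
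$$
\mathbb E[\rho(f)\varphi(\rho)]=\mathbb E[(\mathcal S\rho)(f)\varphi(\rho)].
$$
Hence $\rho=\mathcal S\rho$ almost surely. ∎

*Proof of Theorem 1.* By Lemma S2, every saddle has $B[w]=\mathcal I(\rho)+\int\zeta^\eta_\rho\,d\mu\ge F_\eta[\mu]$. By Lemma S3 with linear $\Phi$, some saddle attains equality. Thus $F_\eta[\mu]=\min B$, and Eq. (S6) gives Eq. (5). ∎

## S4. Computing the rate functional

*Proof of Theorem 2(a).* Take saddles with $\eta\to0$, $\|\zeta_w-\zeta\|\to0$ and $R[w]\to r<\infty$. By Lemma S2, their tree laws lie in a level set of $\mathcal I$. They have a subsequential limit $\rho$ with $\mathcal I(\rho)\le r$. Their spectral distribution functions lie in a compact level set of $\Psi$, so Eq. (S5) gives $\zeta_\rho=\zeta$. Hence $\Psi[\zeta]\le r$.

Conversely, suppose $\Psi[\zeta]<\infty$. Apply Lemma S3 to $\Phi(\xi)=K\|\xi-\zeta^\eta\|^2$. Comparing with an optimal law in Eq. (S4), we obtain a saddle with
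$$
R[w]+K\|\zeta_w-\zeta^\eta\|^2\le\Psi[\zeta],\qquad d\mu=2K(\zeta_w-\zeta^\eta)e^{-x^2}dx .\tag{S10}
$$
Letting $K\to\infty$ and $\eta\to0$ proves Eq. (6).

The scalar rate is $\inf\{\Psi[\zeta]:\int\zeta\,d\phi=u\}$ by contraction. The same two arguments apply with the seminorm $|\int f\,d\phi|$ in place of $\|f\|$. The source produced by Lemma S3 is then a multiple of $\phi$. ∎

*Proof of Theorem 2(b).* Let $\rho_*$ be the mixture of the $2$- and $3$-regular trees with weights $t_2=1-t$ and $t_3=t$. Put $\zeta=\zeta_{\rho_*}$. We claim that no other unimodular tree law has this spectrum.

Counting closed walks and using mass transport, the second and fourth spectral moments are $\mathbb E\deg o$ and $2\mathbb E(\deg o)^2-\mathbb E\deg o$. Any law with spectrum $\zeta$ thus has $\mathbb E(\deg o-2)(\deg o-3)=0$. Its degrees lie in $\{2,3\}$, with the same distribution as under $\rho_*$.

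A closed walk of length six in a tree covers either a star or a path with three edges. The contribution of stars is fixed by the degree distribution. The paths contribute $3\,\mathbb E\sum_{j\sim o}(\deg o-1)(\deg j-1)$. The sixth moment therefore fixes $\mathbb E\sum_{j\sim o}(\deg o-\deg j)^2$, which vanishes under $\rho_*$. So the tree is almost surely regular, and the claim follows.

For $h\ge2$, Eq. (S3) now gives
$$
\Psi[\zeta]=\sum_{k=2,3}t_k\Big[\frac c2+\frac k2\ln\frac e{ck}+\ln k!\Big]+\sum_{k=2,3}\Big(1-\frac k2\Big)t_k\ln t_k .
$$
This also holds at $t=0$ and $t=1$, which proves Eq. (7).

Finally, take the saddles (S10) for this $\zeta$, with $K\to\infty$ and $\eta\to0$. By part (a), $R[w]\to\Psi[\zeta]$. Put $b=(1-t)\Psi[\zeta^{(2)}]+t\Psi[\zeta^{(3)}]$. Testing the minimum on the two regular trees gives $F_\eta[\mu]\le b+\int\zeta^\eta d\mu$. If $w$ minimized the action, then
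$$
R[w]\le b+\int(\zeta^\eta-\zeta_w)\,d\mu\le b<\Psi[\zeta].
$$
So these saddles are eventually not minimizing. ∎

## S5. Excluding the coexistence of phases

In Secs. S5–S7, $c>1$ and $\theta$ is the survival probability under $\rho_0$. For a Borel set $\mathcal E$ of rooted graphs, let $\partial\mathcal E$ be the event that membership in $\mathcal E$ changes when the root moves to some neighbor. Write $|T|$ for the number of vertices.

**Lemma S4.** *For each $\epsilon\in(0,\theta)$ there is $\delta>0$ such that, if $\mathcal I(\rho)<\delta$ and $\rho(\partial\mathcal E)<\delta$, then for every $k$*
$$
\max\{\rho(\mathcal E,|T|>k),\ \rho(\mathcal E^c,|T|>k)\}\ge\theta-\epsilon .
$$

*Proof.* Let $Y$ be the least number of vertices whose deletion leaves no component larger than $(\theta-\epsilon)N$. By the stability of the giant component [20, Theorem 3.9], $Y/N$ exceeds a positive constant with probability tending to one. Adding an edge changes $Y$ by at most one. By concentration, $\mathbb P(Y\le\delta N)\le e^{-\delta N}$ for some $\delta>0$ and all large $N$.

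Suppose the conclusion fails for $\rho$, $\mathcal E$ and $k$. We may approximate $\mathcal E$ by an event $\mathcal E'$ depending on a finite ball while keeping all the strict inequalities. Indeed, by mass transport, this changes $\rho(\partial\mathcal E)$ by at most $\mathbb E[(1+\deg o)\mathbf 1_{\mathcal E\triangle\mathcal E'}]$.

Now let $L_C$ lie in a small neighborhood of $\rho$, and delete the fewer than $\delta N$ vertices in $\partial\mathcal E'$. Each remaining component lies wholly inside or wholly outside $\mathcal E'$. It thus has at most $\max\{k,(\theta-\epsilon)N\}$ vertices, so $Y\le\delta N$ for large $N$. The large-deviation lower bound gives $\mathcal I(\rho)\ge\delta$, a contradiction. ∎

In particular, a rerooting-invariant set of infinite trees has $\rho_0$-probability $0$ or $\theta$.

## S6. Taking the cavity equations to a real energy

Let $x$ be transcendental, let $z_n\to x$ in $\mathbb H$, and let $\rho_n\to\rho_0$ be unimodular tree laws. Mark the tree with the values at $z_n$ of $g_{u\to v}$, $A_v$ and
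$$
p_{u\to v}=\frac{\mathrm{Im}\,g_{u\to v}}{\mathrm{Im}\,A_v}.
$$
By Eq. (S1),
$$
\sum_{u\sim v}p_{u\to v}\le1,\qquad\frac{p_{u\to v}}{1-p_{u\to v}}=\frac{|g_{v\to u}|^2\,\mathrm{Im}\,g_{u\to v}}{\mathrm{Im}\,g_{v\to u}}.\tag{S11}
$$
The marks lie in the compact spaces $\mathbb H\cup\mathbb R\cup\{\infty\}$ and $[0,1]$. Along a subsequence, the marked laws converge to a unimodular marking of $\rho_0$. By Skorokhod's representation, the limiting marks on each ball are limits of marks obeying Eqs. (S1) and (S11) at $z_n$. Infinite messages could cancel in Eq. (S1), so the equations need not pass to the limit. The next lemma shows that they do wherever the limit is nonreal.

**Lemma S5.** *In the limit, the event $\mathcal O=\{A_o\in\mathbb H\}$ is almost surely invariant under rerooting. On $\mathcal O$, all messages are finite and nonzero and obey Eq. (S1) with $z=x$.*

*Proof.* We use one consequence of transcendence. Let $P$ be a finite subtree such that all messages entering $P$ tend to zero. The resolvent restricted to $P$ is then $(C_P-x+o(1))^{-1}$. It stays bounded, because $x$ is not an eigenvalue of the integer matrix $C_P$.

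*Step 1. Let $Z=\{v:A_v=0\}$. If $u\in Z$ and $v\notin Z$ are adjacent, then $p_{v\to u}=0$.*

For $u\in Z$ and any neighbor $v$, Eq. (S1) gives $g_{v\to u}=1/g_{u\to v}$ on the Riemann sphere. If this value is nonzero, then $A_v=g_{u\to v}-1/g_{v\to u}=0$. So all messages entering a component of $Z$ vanish. The resolvent diverges on $Z$, hence all components of $Z$ are infinite.

Let $u,v\in Z$ be adjacent. Before the limit,
$$
g_{u\to v}g_{v\to u}-1=A_vg_{v\to u}=A_ug_{u\to v}.
$$
One of the two messages has a finite limit, so their product tends to $1$. Multiplying Eq. (S11) for the two directions gives $p_{u\to v}+p_{v\to u}=1$ in the limit. By mass transport and the mean-degree bound for infinite graphs,
$$
\mathbb E\Big[\mathbf 1_{o\in Z}\sum_{v\sim o,\,v\in Z}p_{v\to o}\Big]=\frac12\mathbb E[\mathbf 1_{o\in Z}\deg_Z o]\ge\mathbb P(o\in Z).
$$
The full sum over $v\sim o$ is at most $1$, so the terms with $v\notin Z$ vanish.

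*Step 2. If $v\notin Z$ receives an infinite message, then some neighbor $j$ has $g_{j\to v}=\infty$ and $g_{v\to j}\ne0$.*

Let $M$ be the set of neighbors sending $\infty$ to $v$. Suppose that $g_{v\to j}=0$ for all $j\in M$. Then $M\subset Z$, and $p_{v\to j}=0$ for $j\in M$ by Step 1.

Before the limit, put $r_j=|g_{j\to v}|^2/\mathrm{Im}\,g_{j\to v}$. Along a subsequence, one fixed $j$ maximizes $r_j$ over $M$. The quantity $A_v-g_{j\to v}=-1/g_{v\to j}$ diverges and equals $\sum_{i\in M\setminus j}g_{i\to v}+O(1)$. By Cauchy–Schwarz, eventually
$$
|A_v-g_{j\to v}|^2\le4|M|\,r_j\,\mathrm{Im}(A_v-g_{j\to v}).
$$
This says $r_j\,\mathrm{Im}\,g_{v\to j}\ge1/(4|M|)$. By Eq. (S11), it contradicts $p_{v\to j}\to0$.

For the neighbor found in Step 2, $A_v=g_{j\to v}-1/g_{v\to j}=\infty$. Consequently, *a vertex with $A_v\in\mathbb H$ receives only finite messages.*

*Step 3. No edge has $g_{v\to j}\in\mathbb H$ and $g_{j\to v}=\infty$.*

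Suppose one does. Let $P$ consist of the vertices $u$ on the side of $j$ for which all messages along the directed path from $u$ to $v$ are nonzero. Write $u^-$ for the successor of $u$ on this path. We show by induction that $g_{u^-\to u}\in\mathbb H$ and $g_{u\to u^-}\notin\mathbb H$ for all $u\in P$.

This holds at $j$. If it holds at $u$, then $A_u=g_{u^-\to u}-1/g_{u\to u^-}$ lies in $\mathbb H$ and has the same imaginary part as $g_{u^-\to u}$. The other messages entering $u$ are therefore finite and real. The messages from $u$ to those neighbors then lie in $\mathbb H$, which completes the induction.

So each $u\in P$ determines $j$: move repeatedly to the unique neighbor sending a message in $\mathbb H$, and stop at the first vertex whose return message is infinite. Let $u$ send unit mass to $j$. By mass transport, $P$ is almost surely finite. After the edge $vj$ is deleted, all messages entering $P$ vanish. Hence $g_{j\to v}$ is finite, a contradiction.

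*Step 4. If $A_v\in\mathbb H$ and $u\sim v$, then $A_u\in\mathbb H$.*

The messages entering $v$ are finite, so Eq. (S1) puts at least one of $g_{u\to v}$, $g_{v\to u}$ in $\mathbb H$.

If $g_{u\to v}\in\mathbb H$, then $g_{v\to u}$ is finite by Step 3, and $A_u=g_{v\to u}-1/g_{u\to v}\in\mathbb H$.

If $g_{v\to u}\in\mathbb H$, then $u\notin Z$. Suppose $u$ received an infinite message. Step 2 gives $j\ne v$ with $g_{j\to u}=\infty$ and $-1/g_{u\to j}$ finite. The imaginary part of $-1/g_{u\to j}$ is at least $\mathrm{Im}\,g_{v\to u}>0$, contrary to Step 3. So all messages entering $u$ are finite, and $A_u\in\mathbb H$.

Thus $\mathcal O$ is invariant and all messages are finite on it. The identities $g_{v\to u}(z_n+\sum_{j\ne u}g_{j\to v})=-1$ now pass to the limit. ∎

## S7. On the uniqueness of the nonreal solution

Assume now that $x$ is regular and $n_{\rm ext}(x)>0$. Under $\rho_0$, all messages have finite boundary values $g_{u\to v}$ at $x+i0$, and these obey Eq. (S1). The value $G_o(x+i0)$ is real exactly when all messages entering $o$ are real. The probability $q<1$ of this event solves $q=e^{c(q-1)}$, so $q=1-\theta$. Hence this solution has $A_v\in\mathbb H$ at every vertex of almost every infinite tree.

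Denote the limiting messages of Sec. S6 by $g'$.

**Lemma S6.** *Almost surely on $\mathcal O$, $g'=g$.*

*Proof.* Assume $\mathbb P(\mathcal O)>0$ and condition on $\mathcal O$. The tree marked with both solutions is unimodular. It is infinite, since finite trees carry only real solutions.

Let the *core* consist of the edges whose deletion leaves two infinite trees. For the Galton–Watson tree it is almost surely a nonempty leafless subtree with no infinite ray of degree-two vertices. Messages leaving finite subtrees are real and agree in the two solutions. Absorb them, together with $x$, into a real number $W_v$ at each core vertex. The core messages determine all the others. From now on, neighbors and degrees refer to the core.

*Step 1. All core messages of either solution lie in $\mathbb H$.*

Orient an edge from $v$ to $u$ if the message from $u$ to $v$ is real. Since $A_v\in\mathbb H$, no edge gets both orientations. If an edge points into $u$, all other messages entering $u$ are real, so all other edges point out of $u$. Thus the out-degree is at least the in-degree everywhere. By mass transport they are equal. An oriented edge can therefore enter only a vertex of degree two, and it would start an infinite ray of such vertices. So there are no oriented edges.

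*Step 2. Encoding messages as quadratic forms.*

For real $(\psi_u,\psi_v)$ define the positive definite form
$$
Q_{u\to v}=\frac{|\psi_u+g_{u\to v}\psi_v|^2}{\mathrm{Im}\,g_{u\to v}} .
$$
Define $Q'$ from $g'$ in the same way, and put $S=Q+Q'$.

Let $v$ have degree $k$, and write $g_j=g_{j\to v}$ and $y_j=\mathrm{Im}\,g_j$. Let $E_v$ be the $k$-dimensional space of real vectors on $v$ and its neighbors with $\sum_j\psi_j=W_v\psi_v$. On $E_v$, Eq. (S1) gives
$$
\sum_{j\ne i}(\psi_j+g_j\psi_v)=-\frac{\psi_v+g_{v\to i}\psi_i}{g_{v\to i}},\qquad\sum_{j\ne i}y_j=\frac{\mathrm{Im}\,g_{v\to i}}{|g_{v\to i}|^2}.
$$
By Cauchy–Schwarz,
$$
\sum_{j\ne i}Q_{j\to v}\ge Q_{v\to i}\quad\text{on }E_v,\tag{S12}
$$
with equality exactly when $(\psi_j+g_j\psi_v)/y_j$ is the same for all $j\ne i$. The same holds for $Q'$ on the same space $E_v$.

*Step 3. Counting dimensions.*

The form $\sum_jS_{j\to v}$ is positive definite on $E_v$. Let $M_i$ be its minimum at fixed $(\psi_v,\psi_i)$. Since $k\ge2$, this is a form on all of $\mathbb R^2$. By Eq. (S12),
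$$
M_i\ge S_{i\to v}+S_{v\to i}.\tag{S13}
$$
Consider the centered Gaussian vector on $E_v$ with precision form $\sum_jS_{j\to v}$. The mean of this form is $k$, and the pair $(\psi_v,\psi_i)$ has covariance $M_i^{-1}$. Hence $\sum_i\mathrm{tr}(M_i^{-1}S_{i\to v})=k$. Set
$$
\tau_{i\to v}=\mathrm{tr}\big[(S_{i\to v}+S_{v\to i})^{-1}S_{i\to v}\big]\in(0,2).
$$
Then $\sum_i\tau_{i\to v}\ge k$, with equality only if Eq. (S13) is an equality for every $i$. On the other hand, $\tau_{i\to v}+\tau_{v\to i}=2$. By mass transport, $\sum_i\tau_{i\to o}$ and the core degree of $o$ have the same finite mean. So Eq. (S13) is almost surely an equality everywhere.

*Step 4. Using the equality.*

For every $(\psi_v,\psi_i)$, the minimizing vector gives equality in Eq. (S12) for both $Q$ and $Q'$. Taking $(\psi_v,\psi_i)=(0,1)$ shows that $y_j'/y_j$ is the same for all $j\ne i$. Taking $\psi_v=1$ and subtracting the two equality conditions then shows the same for $(g_j'-g_j)/y_j$. Define
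$$
\omega_{u\to v}=\frac{g'_{u\to v}-g_{u\to v}}{g'_{u\to v}-\bar g_{u\to v}} .
$$
Since $\omega_{j\to v}$ is a function of $(g_j'-g_j)/y_j$, it is the same for all $j\ne i$. If $k\ge3$, it is the same for all $j$. Equation (S1) gives
$$
\omega_{v\to i}=\frac{g_{v\to i}}{\bar g_{v\to i}}\,\frac{\sum_{l\ne i}(g_l'-g_l)}{\sum_{l\ne i}(g_l'-\bar g_l)}=\frac{g_{v\to i}}{\bar g_{v\to i}}\,\omega_{j\to v}\qquad(j\ne i).\tag{S14}
$$
So $|\omega|$ is constant on the directed edges of the core. Suppose the constant is nonzero. Applying Eq. (S14) in both directions, we find that $g_{u\to v}g_{v\to u}$ is real on every edge whose endpoints both have degree at least three.

It remains to show that almost every infinite tree has such an edge with a nonreal product. By the remark after Lemma S4, positive probability suffices. Since $\vec\rho_0=c\,\rho_0\otimes\rho_0$, the two sides of such an edge are independent Galton–Watson trees, each conditioned to have at least two infinite subtrees at the root. If the product of their messages were almost surely real, two independent and identically distributed arguments in $(0,\pi)$ would always add up to $\pi$. Both would then equal $\pi/2$, so $\mathrm{Re}(1/g)=0$ almost surely.

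But the number of children of the root that are leaves is Poisson and independent of the other subtrees. Each of them shifts $1/g$ by $1/x\ne0$. This is a contradiction. Hence $\omega=0$ and $g'=g$. ∎

*Proof of Theorem 3.* We claim that if $\mathcal I(\rho_n)\to0$ and $z_n\to x$ in $\mathbb H$, then
$$
\liminf_n\mathbb E_{\rho_n}\mathrm{Im}\,G_o(z_n)\ge\pi\,n_{\rm ext}(x).\tag{S15}
$$
Let $\iota(g)=\mathrm{Im}\,g/(1+|g|^2)$. This function is continuous on $\mathbb H\cup\mathbb R\cup\{\infty\}$ and positive exactly on $\mathbb H$. Put
$$
m_n(z)=\mathbb E_{\rho_n}\iota(G_o(z)),\qquad m_*=\mathbb E_{\rho_0}\iota(G_o(x+i0))>0 .
$$

Since $\rho_n\to\rho_0$, we may take a subsequential limit as in Sec. S6. Apply Lemma S4 to $\mathcal E_n=\{\iota(G_o(z_n))>s\}$, where $s>0$ is not an atom of the limiting law of $\iota(G_o)$. Because $\mathcal O$ is invariant, $\lim_n\rho_n(\partial\mathcal E_n)$ tends to zero with $s$. Letting $n\to\infty$, $s\to0$, $k\to\infty$ and $\epsilon\to0$ in this order gives
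$$
\max\{\mathbb P(\mathcal O),\ \theta-\mathbb P(\mathcal O)\}\ge\theta .
$$
So $\mathbb P(\mathcal O)$ is $0$ or $\theta$. By Lemma S6, the only possible limit points of $m_n(z_n)$ are therefore $0$ and $m_*$. This holds for every sequence $z_n\to x$.

If $\eta_n\to0$ slowly enough, then $m_n(x+i\eta_n)\to m_*$. Suppose that $m_n(z_n)\to0$ along a subsequence. By continuity, the segment from $z_n$ to $x+i\eta_n$ eventually contains a point $z_n'$ with $m_n(z_n')=m_*/2$. Since $z_n'\to x$, this is impossible.

Thus $\mathbb P(\mathcal O)=\theta$ for every subsequential limit. Lemma S6 and Fatou's lemma give Eq. (S15).

Now choose $t'\in(t,n_{\rm ext}(x))$. By Eq. (S15), there is $\kappa>0$ such that $\mathbb E_\rho\mathrm{Im}\,G_o(z)\ge\pi t'$ whenever $\mathcal I(\rho)<\kappa$, $z\in\mathbb H$ and $|z-x|<\kappa$. By Stieltjes inversion and Eq. (S4), every $\zeta$ with $\Psi[\zeta]<\kappa$ gives mass at least $t'|I|$ to every open interval $I\subset J=(x-\kappa,x+\kappa)$. The distribution functions giving $I$ mass at most $t|I|$ form a closed set on which $\Psi\ge\kappa$. The large-deviation upper bound proves Eq. (8). ∎

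## S8. Constructing the inexpensive fluctuations

*Proof of Proposition 4(a).* Let $k=\lfloor x^2\rfloor$. Then $|x-k/x|\le1$, so $x-k/x=2\cos\pi\alpha$ for some $\alpha\in(0,1)$. Let $T_n$ be a path of $n-1$ vertices with $k$ leaves attached to each. Every nonzero solution of
$$
\lambda-k/\lambda=2\cos(\pi j/n),\qquad0<j<n,
$$
is an eigenvalue of $T_n$.

Fix a small $\epsilon>0$. The integers $n$ with ${\rm dist}(n\alpha,\mathbb Z)<\epsilon^2$ have bounded gaps. For small $\ell$, one of them lies in $[\epsilon/\ell,2\epsilon/\ell]$, and then $|j/n-\alpha|\le\epsilon\ell$ for some $j$. The map $\lambda\mapsto\lambda-k/\lambda$ has derivative at least $1$, so $T_n$ has an eigenvalue in $I$.

Let $s=(k+1)(n-1)$ and $m=\lceil2t\ell N\rceil$. Let $X$ count the components isomorphic to $T_n$. This tree has at most $2(k!)^{n-1}$ automorphisms. Since $\binom Xm\le N^m/m!$,
$$
\mathbb P(X\ge m)\ge\frac{m!}{N^m}\,\mathbb E\binom Xm\ge\frac{N!\,(c/N)^{m(s-1)}(1-c/N)^{msN}}{(N-ms)!\,N^m\,|\mathrm{Aut}\,T_n|^m}\ge K^{-ms}
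$$
for large $N$, where $K$ depends only on $c$ and $k$. Here we used $ms\le5t(k+1)\epsilon N\le N/2$. Letting $\epsilon\to0$ proves the claim. ∎

*Proof of Proposition 4(b).* For $c\le1$ the Galton–Watson tree is almost surely finite. Given $\epsilon\in(0,c)$, there is thus a $k$ such that, with probability at least $1/2$ for large $N$, at most $\epsilon N$ edges lie in components larger than $k$. Deleting these edges produces a graph in the set $\mathcal F$ of graphs whose components have at most $k$ vertices.

The graphs obtained from a given one by adding at most $\epsilon N$ edges have total probability at most $\sum_{j\le\epsilon N}(cN)^j/j!\le(ec/\epsilon)^{\epsilon N}$ times its own. Hence
$$
\mathbb P(\mathcal F)\ge\tfrac12\,(ec/\epsilon)^{-\epsilon N}.
$$
The eigenvalues of graphs in $\mathcal F$ belong to a finite set of algebraic numbers, which $I$ avoids for small $\ell$. Letting $\epsilon\to0$ completes the proof. ∎
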